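# Embeddings and Simulations between Paraconsistent Constructive Modal Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Kozhemiachenko and Olivetti introduced five Nelson-style counterparts of the constructive modal logic $\mathsf{CK}$, whose frames carry one, two or four accessibility relations. We ask which of these logics can do the work of which. No two of them are synonymous, yet each embeds faithfully into every other by a translation that redefines only the modalities. We then compare them by simulation, that is, by categorical equivalence between the algebras of one logic and those of an axiomatic extension of another. Once falsum is added, the five logics fall into exactly three degrees of simulation. These form a chain, and each contains one birelational logic. Without falsum, the separations persist and the lowest degree splits.

**Keywords:** constructive modal logic · Nelson logic · twist structures · simulation · categorical equivalence.

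## 1 Introduction

Whether several accessibility relations can be traded for one is an old question in modal logic. Thomason [17] coded two relations into one by taking several copies of each state. Kracht and Wolter [7] showed that this coding maps the lattice of normal bimodal logics isomorphically onto an interval of monomodal logics. There is a limit to such results. A normal monomodal logic has at most two maximal consistent normal extensions [8], whereas there are continuum many maximal bimodal logics [18]. Hence no variety of modal algebras is equivalent, as a category, to the variety of bimodal algebras. Translations that redefine only the modalities are studied in [1,19]. Outside classical logic, faithful embeddings into bimodal systems are known for intuitionistic monotone logic [4] and modal bilattice logic [14].

The question takes a new form for the logics of Gao, Kozhemiachenko and Olivetti [2], which expand Nelson's logic $\mathsf{N4}$ with constructive modalities (see [16] for a comparison with related systems). The weakest, $\mathsf{CN4K}$, uses four relations to verify and falsify $\Box$ and $\lozenge$. The three ways of identifying the relations in pairs give $\mathsf{CN4K}^\curlyvee$, $\mathsf{CN4K}^\pm$ and $\mathsf{CN4K}^{\Join}$. Identifying all four gives $\mathsf{CN4K}^1$.

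Our aim is to find out what is lost by each identification. We compare two logics in three ways:

1. they are *synonymous* if their varieties of algebras are term-equivalent;
2. one *embeds* into the other if its modalities can be defined there so that entailment is preserved and reflected;
3. one is *simulated* by the other ($\preceq$) if its category of algebras is equivalent to that of an axiomatic extension of the other.

The first comparison separates all five logics (Proposition 2), and the second separates none (Theorem 1). Our main result concerns the third. Write $\mathsf L_\bot$ for $\mathsf L$ with falsum added, $\approx$ for mutual simulation, and $\prec$ for strict simulation. Theorem 3 states that
$$\mathsf{CN4K}^1_\bot\approx\mathsf{CN4K}^\curlyvee_\bot\ \prec\ \mathsf{CN4K}^\pm_\bot\ \prec\ \mathsf{CN4K}^{\Join}_\bot\approx\mathsf{CN4K}_\bot .$$
Thus the three birelational logics, which sit side by side in [2], form a strict chain. The classical limit also disappears: the variety of bimodal algebras is equivalent to the variety of a finitely axiomatised extension of $\mathsf{CN4K}^1$ itself. Without falsum we do not determine the whole order. We do show that both separations persist and that $\mathsf{CN4K}^1$ no longer simulates $\mathsf{CN4K}^\curlyvee$ (Theorem 4).

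We borrow several tools. The twist representation is Odintsov's [11–13], with modal versions in [5,10]. Naming copies of a state by constants is Thomason's idea, and building monotone modalities from normal ones comes from [3,7]. Our simulation is a twisted form of a matrix power [9]. Three proofs are given in the appendix.

## 2 The logics and their algebras

Formulas are built from variables with ${\sim},\wedge,\vee,\to,\Box,\lozenge$. We present the semantics of [2] algebraically. All algebras, filters and ideals are non-empty.

An *implicative lattice* is a lattice with relative pseudo-complement $\to$. It has a top element $1$ but need not have a bottom. A unary operation $u$ is *normal* if it preserves $1$ and $\wedge$. A normal $u$ *covers* a monotone $e$ if $ua\wedge eb\le e(a\wedge b)$ for all $a,b$. This is equivalent to $u(a\to b)\le ea\to eb$.

**Definition 1 (Bases and twists).** A *base* is an implicative lattice $A$ with normal operations $u_1,u_2$ and monotone operations $e_1,e_2$. Its *twist* $A^{\rm tw}$ is the following algebra on $A\times A$:
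$$\begin{aligned}
(a,b)\wedge(c,d)&=(a\wedge c,\,b\vee d), & {\sim}(a,b)&=(b,a),\\
(a,b)\vee(c,d)&=(a\vee c,\,b\wedge d), & \Box(a,b)&=(u_1a,\,e_1b),\\
(a,b)\to(c,d)&=(a\to c,\,a\wedge d), & \lozenge(a,b)&=(e_2a,\,u_2b).
\end{aligned}$$
A formula is *valid* in a subalgebra of $A^{\rm tw}$ if all its values have first coordinate $1$.

A *frame* is a preordered set $W$ with relations $R^+_\Box,R^-_\Box,R^+_\lozenge,R^-_\lozenge$. Let $[R]$ and $\langle R\rangle$ be the classical box and diamond on $\mathcal P(W)$, and let $\iota X$ be the largest upset contained in $X$. The *base of the frame* is the lattice $\mathrm{Up}(W)$ of upsets with
$$u_1=\iota[R^+_\Box],\qquad e_1=\iota\langle R^-_\Box\rangle,\qquad u_2=\iota[R^-_\lozenge],\qquad e_2=\iota\langle R^+_\lozenge\rangle .$$
The value of a formula in its twist consists of the states supporting its truth and those supporting its falsity. The five logics, with their frames and bases, are as follows.

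| $\mathsf L$ | $\mathsf L$-frames | $\mathsf L$-bases |
|---|---|---|
| $\mathsf{CN4K}$ | all | all |
| $\mathsf{CN4K}^\curlyvee$ | $R^+_\Box=R^-_\Box,\ R^+_\lozenge=R^-_\lozenge$ | $u_1$ covers $e_1$, $u_2$ covers $e_2$ |
| $\mathsf{CN4K}^\pm$ | $R^+_\Box=R^+_\lozenge,\ R^-_\Box=R^-_\lozenge$ | $u_1$ covers $e_2$, $u_2$ covers $e_1$ |
| $\mathsf{CN4K}^{\Join}$ | $R^+_\Box=R^-_\lozenge,\ R^-_\Box=R^+_\lozenge$ | $u_1=u_2,\ e_1=e_2$ |
| $\mathsf{CN4K}^1$ | all relations coincide | all the conditions above |

The Hilbert calculus of $\mathsf L$ adds to $\mathsf{N4}$ axioms expressing the normality of $u_1,u_2$ and the conditions in the last column. For $\heartsuit\in\{\Box,\lozenge\}$, it also has the rules
$$\frac{\phi\to\chi}{\heartsuit\phi\to\heartsuit\chi}\qquad\frac{{\sim}\phi\to{\sim}\chi}{{\sim}\heartsuit\phi\to{\sim}\heartsuit\chi}$$
which apply to theorems only. It is sound and strongly complete for $\mathsf L$-frames [2, Section 3]. An *extension* of $\mathsf L$ is a superset of its theorems closed under substitution, modus ponens and these rules. We write $\mathsf L\oplus\phi$ for the least extension containing $\phi$.

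An *$\mathsf L$-algebra* is an isomorphic copy of a subalgebra of $A^{\rm tw}$, where $A$ is an $\mathsf L$-base. Its first coordinates form a subalgebra of $A$, which we call its *base*. We denote the class of $\mathsf L$-algebras by $\mathcal V(\mathsf L)$.

**Definition 2 (Closed pairs).** A filter is *Boolean* if it contains every element $a\vee(a\to b)$. A pair $(u,e)$ *preserves* a filter $\nabla$ if $a\vee b\in\nabla$ implies $ua\vee eb\in\nabla$. It *preserves* an ideal $\Delta$ if $a\wedge b\in\Delta$ implies $ua\wedge eb\in\Delta$.

A *closed pair* on a base $A$ consists of a Boolean filter $\nabla$ and an ideal $\Delta$, both preserved by $(u_1,e_1)$ and $(u_2,e_2)$. We set
$$\mathrm{Tw}(A,\nabla,\Delta)=\{(a,b)\mid a\vee b\in\nabla,\ a\wedge b\in\Delta\}.$$

Informally, $\nabla$ collects the instances of excluded middle and $\Delta$ collects the contradictions. The next statement adapts the representations of [5,13].

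**Proposition 1.**

1. *The subalgebras of $A^{\rm tw}$ with base $A$ are exactly the sets $\mathrm{Tw}(A,\nabla,\Delta)$ for closed pairs. Here $\nabla$ and $\Delta$ consist of the joins $a\vee b$ and the meets $a\wedge b$, respectively, of the elements $(a,b)$.*
2. *The homomorphisms $\mathrm{Tw}(A,\nabla,\Delta)\to\mathrm{Tw}(A',\nabla',\Delta')$ are exactly the maps $h\times h$, where $h:A\to A'$ is a homomorphism of bases with $h[\nabla]\subseteq\nabla'$ and $h[\Delta]\subseteq\Delta'$.*
3. *Relating pairs coordinatewise gives a bijection from the congruences of $A$ to those of $\mathrm{Tw}(A,\nabla,\Delta)$.*
4. *$\mathcal V(\mathsf L)$ is a variety, and validity gives a dual isomorphism between its subvarieties and the extensions of $\mathsf L$.*

We accordingly write $\mathcal V(\mathsf M)$ for extensions $\mathsf M$ too. The logic $\mathsf L_\bot$ has a constant $\bot$ with the axioms $\bot\to\phi$ and ${\sim}\bot$. As in $\mathsf{CK}$, we do not assume $\lozenge\bot\to\bot$. Its bases have a least element $0$, which homomorphisms must preserve, and $\bot$ denotes $(0,1)$. We write $\neg a=a\to0$. Proposition 1 holds for $\mathsf L_\bot$ as well.

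Counting small algebras, in the manner of [15], settles our first comparison.

**Proposition 2.** *No two of the five logics are synonymous, with or without $\bot$.*

## 3 Faithful embeddings

From now on we write $U=u_1$ and $E=e_1$ in terms. The following terms will name the factors of a sixfold product:
$$\begin{gathered}
n_0=E1,\qquad n_{r+1}=n_r\wedge Un_r,\qquad o=n_5,\qquad \neg_o x=x\to o,\\
c_0=\neg_o n_0,\qquad c_i=n_{i-1}\wedge\neg_o n_i\ \ (1\le i\le5),\qquad U_ix=U(c_i\to x).
\end{gathered}$$
Each $U_i$ is normal in every base.

**Lemma 1.** *Consider a base whose lattice is a product $H_0\times\dots\times H_5$ of Heyting algebras, with $E1=(0,1,1,1,1,1)$. Suppose that for $1\le i\le5$, the coordinate $(Ux)_i$ depends only on $x_{i-1},\dots,x_5$ and is $0$ when $x_{i-1}=0$. Then $o=0$, and $c_i$ has $1$ in coordinate $i$ and $0$ elsewhere.*

*Proof.* By induction on $r$, the element $n_r$ has $0$ in coordinates $0,\dots,r$ and $1$ elsewhere. ∎

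For $1\le i\le4$, let $P_i=U_{i-1}\cdots U_0U_5$ and $Q_i=U_4\cdots U_i$, where the indices descend. Put
$$\alpha_ix=Q_iU_iP_ix,\qquad \varepsilon_ix=Q_i\neg_oU_i\neg_oP_ix .$$
These terms will play the universal and existential operators. However, two terms need not be the truth and falsity conditions of a single formula, because the resulting pair must respect $\nabla$ and $\Delta$. We therefore correct them. Put
$$\nu=U\neg_oc_5\vee Ec_5,\qquad Gx=U_4U(o\to x),\qquad\gamma=U_4Eo\wedge Ec_4,$$
$$\hat\alpha_ix=(\nu\to x)\wedge\bigl(\nu\vee(\alpha_ix\wedge Gx)\bigr),\qquad
\hat\varepsilon_ix=(\nu\to x)\wedge\bigl(\nu\vee(\varepsilon_ix\wedge Gx\wedge\gamma)\bigr).$$

**Lemma 2.** *In every base, $\hat\alpha_i$ is normal, $\hat\varepsilon_i$ is monotone, and $\hat\alpha_i$ covers $\hat\varepsilon_i$. For all $i,j$, the pair $(\hat\alpha_i,\hat\varepsilon_j)$ preserves both members of every closed pair.*

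*Proof.* Normality follows from distributivity, and $\varepsilon_i$ is monotone because $\neg_o$ occurs twice. The inequality $U_ia\wedge U_i\neg_o(a\wedge b)\le U_i\neg_ob$ gives
$$U_ia\wedge\neg_oU_i\neg_ob\le\neg_oU_i\neg_o(a\wedge b).$$
Since $P_i$ and $Q_i$ are normal, $\alpha_i$ covers $\varepsilon_i$. Moreover,
$$\hat\alpha_ia\wedge\hat\varepsilon_jb=(\nu\to(a\wedge b))\wedge\bigl(\nu\vee(\alpha_ia\wedge\varepsilon_jb\wedge G(a\wedge b)\wedge\gamma)\bigr).\tag{1}$$
Taking $j=i$ shows that $\hat\alpha_i$ covers $\hat\varepsilon_i$.

Let $(\nabla,\Delta)$ be closed. Since $\neg_oc_5\vee c_5\in\nabla$, we have $\nu\in\nabla$. Also $\hat\alpha_ia\vee\hat\varepsilon_jb\ge\nu\wedge(a\vee b)$, so $\nabla$ is preserved.

Now let $z=a\wedge b\in\Delta$. As $(o\to z)\wedge o\le z$, the element $z'=U(o\to z)\wedge Eo$ is in $\Delta$. In the same way, $U(c_4\to z')\wedge Ec_4=Gz\wedge\gamma$ is in $\Delta$. By (1), $\hat\alpha_ia\wedge\hat\varepsilon_jb\le z\vee(Gz\wedge\gamma)$, so $\Delta$ is preserved. ∎

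Given formulas $\beta(p)$ and $\delta(p)$, let $\tau$ be the translation that fixes variables, commutes with ${\sim},\wedge,\vee,\to$, and satisfies $\tau\Box\phi=\beta(\tau\phi)$ and $\tau\lozenge\phi=\delta(\tau\phi)$.

**Theorem 1.** *For each of the five logics $\mathsf L$ there are one-variable formulas $\beta,\delta$ without $\bot$ such that*
$$\Gamma\vdash_{\mathsf L}\phi\quad\text{iff}\quad\tau[\Gamma]\vdash_{\mathsf M}\tau\phi$$
*for each of the five logics $\mathsf M$.*

*Proof.* List the relations as $T_1=R^+_\Box$, $T_2=R^-_\Box$, $T_3=R^-_\lozenge$, $T_4=R^+_\lozenge$. Let $\bar\imath$ be the least $l$ such that $T_l=T_i$ in all $\mathsf L$-frames. For a base $A$, let $A^\circ$ be the same lattice with $u_1,e_1,u_2,e_2$ replaced by $\hat\alpha_{\bar1},\hat\varepsilon_{\bar2},\hat\alpha_{\bar3},\hat\varepsilon_{\bar4}$. By Lemma 2, $A^\circ$ is an $\mathsf L$-base.

Let $(a,b)$ generate the free $\mathsf{CN4K}$-algebra on one generator. By Lemma 2 and Proposition 1, this algebra contains $(\hat\alpha_{\bar1}a,\hat\varepsilon_{\bar2}b)$ and $(\hat\varepsilon_{\bar4}a,\hat\alpha_{\bar3}b)$. Choose formulas $\beta$ and $\delta$ with these values. Homomorphisms act coordinatewise, so $\beta$ and $\delta$ are given by the same expressions in every twist. Hence the value of $\tau\phi$ in $A^{\rm tw}$ is the value of $\phi$ in $(A^\circ)^{\rm tw}$.

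By the deduction theorem, we may assume $\Gamma=\varnothing$. If $\vdash_{\mathsf L}\phi$, then $\tau\phi$ is valid in all twists and so is a theorem of $\mathsf{CN4K}$.

Otherwise, $\phi$ fails on an $\mathsf L$-frame $W$. On $H=\mathcal P(W)^5\times\mathrm{Up}(W)$, define
$$\begin{gathered}
(Ux)_0=x_5,\qquad(Ux)_i=x_{i-1}\cap[T_i]x_i\ \ (1\le i\le4),\qquad(Ux)_5=\iota x_4\cap x_5,\\
Ex=(\varnothing,W,W,W,W,\iota x_4).
\end{gathered}$$
Then $U$ covers $E$, so setting $u_2=U$ and $e_2=E$ makes $H$ a $\mathsf{CN4K}^1$-base. Lemma 1 applies and gives, for $1\le i\le 4$,
$$(P_ix)_i=x_5,\qquad(U_ix)_i=[T_i]x_i,\qquad(Q_ix)_5=\iota x_i .$$
It also gives $\nu_5=\varnothing$, $Gx=1$ and $\gamma_5=W$. Therefore
$$(\hat\alpha_ix)_5=\iota[T_i]x_5,\qquad(\hat\varepsilon_ix)_5=\iota\langle T_i\rangle x_5 .$$
So the last projection is a homomorphism from $H^\circ$ onto the base of $W$. Thus $\phi$ fails in $(H^\circ)^{\rm tw}$, and $\tau\phi$ fails in $H^{\rm tw}$. Hence $\tau\phi$ is not a theorem even of $\mathsf{CN4K}^1$. ∎

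## 4 Simulations

The embeddings above say nothing about the extensions of the logics. We now turn to a comparison that carries all extensions along.

**Definition 3 (Simulation).** We write $\mathsf L\preceq\mathsf M$ if $\mathcal V(\mathsf L)$ is equivalent, as a category, to a subvariety of $\mathcal V(\mathsf M)$.

An equivalence between varieties preserves limits, injections (the monomorphisms) and surjections (the regular epimorphisms). It therefore matches subalgebras, congruences and subvarieties. In particular, $\preceq$ is transitive. Clearly $\mathsf L\preceq\mathsf M$ whenever $\mathsf L$ extends $\mathsf M$.

Let $A$ be a base with $0$. For $j=1,2$, put
$$u'_ja=u_ja\vee e_j0,\qquad e'_ja=e_ja\wedge\neg u'_j\neg a .$$
Then $u'_j$ is normal, $e'_j$ is monotone, and $e'_j0=0$.

**Lemma 3.** *If $u_j$ covers $e_j$, then $u'_j$ covers $e'_j$. A Boolean filter is preserved by $(u_j,e_j)$ iff it is preserved by $(u'_j,e'_j)$.*

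*Proof.* We drop the index. If $u$ covers $e$, then $u'a\wedge eb\le(ua\wedge eb)\vee e0\le e(a\wedge b)$. By normality, $u'a\wedge\neg u'\neg b\le\neg u'\neg(a\wedge b)$. This proves the first claim.

Since $u'a\vee e'b\le ua\vee eb$, preservation by $(u',e')$ implies preservation by $(u,e)$. Conversely, suppose that $(u,e)$ preserves $\nabla$, and let $a\vee b\in\nabla$. We have
$$u'a\vee e'b=(u'a\vee eb)\wedge(u'a\vee\neg u'\neg b).$$
The first conjunct is in $\nabla$. For the second, put $d=\neg b\to a$. Then $d\ge a\vee b$, so $d\in\nabla$, whence $u'd=ud\vee e0\in\nabla$. As $u'd\wedge u'\neg b\le u'a$, the second conjunct lies above $u'd\wedge(u'\neg b\vee\neg u'\neg b)$, which is in $\nabla$. ∎

**Definition 4.** $A^*$ is the $\mathsf{CN4K}^{\Join}$-base on the lattice $A^6$ with $u_1=u_2=U$ and $e_1=e_2=E$ given below. The operations inside the table are those of $A$.

| $i$ | $(Ux)_i$ | $(Ex)_i$ |
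|---|---|---|
| 0 | $x_5$ | $0$ |
| 1 | $x_0\wedge u_1x_1\wedge x_2$ | $e_1x_1\vee x_2$ |
| 2 | $x_1\wedge u_2x_2\wedge x_3$ | $x_1\vee e_2x_2$ |
| 3 | $x_2$ | $1$ |
| 4 | $x_3\wedge u'_1x_4\wedge x_5$ | $x_3\vee e'_1x_4\vee x_5$ |
| 5 | $x_4\wedge u'_2x_5$ | $x_4\vee e'_2x_5$ |

Coordinates 1 and 2 will carry $\Delta$, and coordinates 4 and 5 will carry $\nabla$. We read the table as a matrix:
$$(Ux)_i=\bigwedge_lu_{il}x_l,\qquad(Ex)_i=\bigvee_le_{il}x_l .$$
Each *entry* $(u_{il},e_{il})$ is one of $(1,0)$, $(\mathrm{id},0)$, $(\mathrm{id},1)$, $(\mathrm{id},\mathrm{id})$, $(u_j,e_j)$ and $(u'_j,e'_j)$, where $0$ and $1$ denote constant maps.

**Lemma 4.**

1. *The bases isomorphic to some $A^*$ are defined, among $\mathsf{CN4K}^{\Join}$-bases, by finitely many equations not involving $0$.*
2. *The homomorphisms $A^*\to A'^*$ are exactly the maps $h^6$, where $h:A\to A'$ is a homomorphism preserving $0$.*
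3. *$U$ covers $E$ in $A^*$ iff $A$ is a $\mathsf{CN4K}^\curlyvee$-base.*

*Proof.* Lemma 1 applies to $A^*$. With indices modulo 6 and $j=1,2$, define the terms
$$sx=\bigwedge_i(c_i\to U_{i-1}x),\qquad\pi_ix=\bigvee_{r<6}s^r(c_i\wedge x),$$
$$\tilde u_jx=\pi_jU_jx,\qquad\tilde e_jx=\pi_jE(c_j\wedge x).$$
In $A^*$ we have $(sx)_i=x_{i-1}$. Hence $\pi_ix$, $\tilde u_jx$ and $\tilde e_jx$ are the constant tuples with values $x_i$, $u_jx_j$ and $e_jx_j$. So $A^*$ satisfies the following finitely many equations:

- $o\le x$, $\bigvee_ic_i=1$, and $c_i\wedge c_l=o$ for $i\ne l$;
- $s$ preserves $\wedge,\vee,\to$, and $s^6x=x$ and $sc_i=c_{i+1}$;
- the twelve equations of the table, with each coordinate $y_i$ read as $\pi_iy$, and with $0,u_j,e_j$ read as $o,\tilde u_j,\tilde e_j$.

Conversely, let $D$ satisfy these equations. Then $s$ is an automorphism of a Heyting algebra, and its fixed points form a Heyting subalgebra $A$. We have $\pi_ix\in A$ and $c_i\wedge\pi_ix=c_i\wedge x$, and $\pi_ia=a$ for $a\in A$. It follows that $x\mapsto(\pi_ix)_i$ and $(a_i)_i\mapsto\bigvee_i(c_i\wedge a_i)$ are mutually inverse monotone maps between $D$ and $A^6$. They are therefore Heyting isomorphisms. In particular, each $\pi_i$ is a homomorphism, so $\tilde u_j$ is normal and $\tilde e_j$ is monotone on $A$. The last twelve equations now say that $D\cong A^*$.

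For item 2, a homomorphism commutes with all the terms above. Its restriction to constant tuples is thus a homomorphism $h$ preserving $0$. As it commutes with each $\pi_i$, it equals $h^6$. The converse is immediate.

For item 3, if $A$ is a $\mathsf{CN4K}^\curlyvee$-base, then $u_{il}$ covers $e_{il}$ for every entry by Lemma 3. By distributivity, $U$ covers $E$. Conversely, let $x$ have $a$ in coordinate $j\in\{1,2\}$ and $1$ elsewhere, and let $y$ have $b$ there and $0$ elsewhere. Coordinate $j$ of $Ux\wedge Ey\le E(x\wedge y)$ reads $u_ja\wedge e_jb\le e_j(a\wedge b)$. ∎

It remains to match the closed pairs. A closed pair on $A^*$ consists of six filters and six ideals, and only one of each should be free to vary.

**Lemma 5.** *Put $t=E0=(0,e_10,e_20,1,0,0)$ and $D_i=\{d\in A\mid t_i\le\neg\neg d\}$. Consider the closed pairs $(\nabla',\Delta')$ on $A^*$ such that*
$$E0\le\neg\neg d\ \text{ for all }d\in\nabla',\qquad z\le E1\ \text{ for all }z\in\Delta'.\tag{2}$$
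*They are exactly the pairs*
$$\nabla^*=D_0\times D_1\times D_2\times D_3\times\nabla\times\nabla,\qquad\Delta^*=\{0\}\times\Delta\times\Delta\times A\times A\times A,$$
*where $(\nabla,\Delta)$ is a closed pair on $A$.*

*Proof.* The Boolean filters of $A^6$ are the products $\prod\nabla_i$ of Boolean filters, and its ideals are the products $\prod\Delta_i$ of ideals. We claim that $(U,E)$ preserves these products iff, for all $i,l$,
$$a\vee b\in\nabla_l\ \Rightarrow\ u_{il}a\vee e_{il}b\vee t_i\in\nabla_i,\tag{3}$$
$$a\wedge b\in\Delta_l\ \Rightarrow\ u_{il}a\wedge e_{il}b\in\Delta_i.\tag{4}$$
For necessity, put $a$ in coordinate $l$ of $x$ and $1$ elsewhere, and put $b$ in coordinate $l$ of $y$ and $0$ elsewhere. Then $(Ux)_i=u_{il}a$ and $(Ey)_i=e_{il}b\vee t_i$. Sufficiency follows from
$$(Ux\vee Ey)_i\ge\bigwedge_l(u_{il}x_l\vee e_{il}y_l\vee t_i),\qquad(Ux\wedge Ey)_i\le\bigvee_l(u_{il}x_l\wedge e_{il}y_l).$$

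Consider the filters. Rows 0, 1 and 2 contain an entry $(\mathrm{id},0)$, for which (3) with $a=0$ and $b=1$ gives $t_i\in\nabla_i$. Also $t_3=1\in\nabla_3$. Conversely, $t_i\in\nabla_i$ implies (3) for the whole of row $i$. A Boolean filter containing $\neg\neg d$ contains $d$, since $d\ge\neg\neg d\wedge(d\vee\neg d)$. Hence, for $i\le3$, conditions (2) and (3) together say precisely that $\nabla_i=D_i$. Note that $D_3$ is the least Boolean filter.

In rows 4 and 5 we have $t_i=0$, so (2) is vacuous. Condition (3) says that $\nabla_3\subseteq\nabla_4=\nabla_5$ and that both pairs $(u'_j,e'_j)$ preserve $\nabla_4$. The inclusion is automatic. By Lemma 3, the last requirement is preservation by both pairs $(u_j,e_j)$.

Consider the ideals. Condition (2) says that $\Delta_0=\{0\}$, and (4) is vacuous for entries with $e_{il}=0$. Row 3 gives $\Delta_3=A$. Rows 4 and 5 give $\Delta_3\subseteq\Delta_4\subseteq\Delta_5$, and impose nothing further once these ideals equal $A$. Rows 1 and 2 say that $\Delta_1=\Delta_2$ and that both pairs $(u_j,e_j)$ preserve this ideal. ∎

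Read a base term as a formula by writing $\Box$, $\lozenge$ and $q\to q$ for $U$, $E$ and $1$. Let $\sigma$ be the conjunction of the equivalences expressing the equations of Lemma 4 with the two formulas
$$\lozenge o\to\neg_o\neg_o(p\vee{\sim}p),\qquad(p\wedge{\sim}p)\to\lozenge(q\to q).$$
By Proposition 1(1), these two formulas express (2). Note that $\bot$ does not occur in $\sigma$.

**Theorem 2.** *There is an equivalence of categories*
$$\mathcal V(\mathsf{CN4K}_\bot)\simeq\mathcal V(\mathsf{CN4K}^{\Join}\oplus\sigma)$$
*that preserves and reflects finiteness. It restricts to an equivalence*
$$\mathcal V(\mathsf{CN4K}^\curlyvee_\bot)\simeq\mathcal V(\mathsf{CN4K}^1\oplus\sigma).$$

*Proof.* Send $\mathrm{Tw}(A,\nabla,\Delta)$ to $\mathrm{Tw}(A^*,\nabla^*,\Delta^*)$, and send $h$ to $h^6$. By Lemmas 4(1) and 5, the algebras obtained are, up to isomorphism, exactly the $\mathsf{CN4K}^{\Join}$-algebras validating $\sigma$.

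Every homomorphism $h$ preserving $0$ maps each $D_i$ into the corresponding filter of its codomain. So $h^6$ respects the starred pairs iff $h$ respects the original ones. By Proposition 1(2) and Lemma 4(2), we obtain a full and faithful functor. An algebra is finite iff its base is, and the restriction is given by Lemma 4(3). ∎

**Corollary 1.** *The lattices of extensions of $\mathsf{CN4K}_\bot$ and $\mathsf{CN4K}^{\Join}\oplus\sigma$ are isomorphic, and so are those of $\mathsf{CN4K}^\curlyvee_\bot$ and $\mathsf{CN4K}^1\oplus\sigma$. The isomorphisms preserve and reflect finite axiomatisability, completeness for finite algebras, tabularity and amalgamation.*

*Proof.* The equivalences match subvarieties and finite algebras. The finitely axiomatisable extensions are the compact elements of the lattices, and amalgamation is a categorical property. ∎

**Corollary 2.** *The variety of classical bimodal algebras is equivalent to $\mathcal V(\mathsf M)$ for a finitely axiomatised extension $\mathsf M$ of $\mathsf{CN4K}^1$. Hence $\mathsf{CN4K}^1$ has continuum many maximal non-trivial extensions.*

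*Proof.* Over $\mathsf{CN4K}^\curlyvee_\bot$, the axioms $p\vee{\sim}p$ and $(p\wedge{\sim}p)\to\bot$ say that $\nabla=\{1\}$ and $\Delta=\{0\}$. This pair is closed iff $A$ is a Boolean algebra and $e_j=\neg u_j\neg$. The resulting algebras are the bimodal algebras. Now apply Theorem 2, Corollary 1 and [18]. ∎

## 5 Separating the logics

We use two properties of an algebra. Both are stated in terms of subalgebras, quotient maps, pullbacks and automorphisms, so both are invariant under the equivalences of Definition 3. The two lemmas below hold with or without $\bot$, with the same proofs.

An algebra has the *congruence extension property* if every congruence of a subalgebra is the restriction of a congruence of the whole algebra.

**Lemma 6.** *All $\mathsf{CN4K}^\curlyvee$-algebras and $\mathsf{CN4K}^\pm$-algebras have the congruence extension property. Some finite $\mathsf{CN4K}^{\Join}$-algebra lacks it.*

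*Proof.* By Proposition 1(3), we can argue about bases. The congruences of an implicative lattice are the relations $a\leftrightarrow b\in F$, where $F$ is a filter. Suppose that each $e_j$ is covered by some $u_i$. Then $u_i(a\leftrightarrow b)\le e_ja\leftrightarrow e_jb$, so $F$ gives a congruence of the base iff it is closed under $u_1$ and $u_2$. The upward closure of such a filter of a subalgebra is again such a filter, and it restricts to the original one.

For the second claim, let $A=\mathcal P(\{1,2,3\})$ and $Ux=1$. Let $Ex=1$ if $|x|\ge2$, and $Ex=0$ otherwise. The subalgebra $A_0=\{0,\{3\},\{1,2\},1\}$ has a congruence with classes $\{0,\{3\}\}$ and $\{\{1,2\},1\}$, where $0$ and $1$ are the bounds of $A$. Any extension to $A$ identifies $\{1,2\}$ with the top, and hence the set $\{1\}$ with $\{1,3\}$. Applying $E$, it identifies the bottom with the top. So $A^{\rm tw}$ lacks the property. ∎

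This does not distinguish $\mathsf{CN4K}^\curlyvee$ from $\mathsf{CN4K}^\pm$. Indeed, their bases are the same up to exchanging $e_1$ and $e_2$. The difference lies in how contradictions spread, and we need a categorical way to recognise two subalgebras that differ only in $\Delta$.

**Definition 5.** An algebra $B$ has the *lifting property* if the following holds. Let $B_0\le B_1\le B_2\le B$, and let $\theta$ be a congruence of $B_2$ such that every $\theta$-class meets $B_1$ and $B_0$ is a union of $\theta$-classes. Then there is $B'\le B$ such that $B'\cap B_2=B_1$ and only the identity automorphism of $B$ fixes $B'$ pointwise.

**Lemma 7.** *All $\mathsf{CN4K}^\curlyvee$-algebras have the lifting property. Some finite $\mathsf{CN4K}^\pm$-algebra lacks it.*

*Proof.* Write $B=\mathrm{Tw}(A,\nabla,\Delta)$ and $B_i=\mathrm{Tw}(A_i,\nabla_i,\Delta_i)$. Let $\theta$ come from the congruence $\equiv$ of $A_2$ with filter $F$. We first show that $A_1=A_2$ and $\nabla_1=\nabla_2$.

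Choose $(1,z)\in B_0$; any element $x\to x$ of $B_0$ has this form. For $f\in F$, the pair $(f,f\to z)$ lies in $B_2$ and is $\theta$-related to $(1,z)$. It therefore lies in $B_0$, so $F\subseteq A_1$. For $f\in F\cap\nabla_2$, the same holds for $(f,f\wedge z)$, so $F\cap\nabla_2\subseteq\nabla_1$.

Given $a\in A_2$, choose $b\in A_1$ with $a\equiv b$. Both $f=a\to b$ and $g=(f\to b)\to a$ are in $F$. Since $a\le f\to b$, we have $a=(f\to b)\wedge g\in A_1$. (This identity is Johnstone's [6].) Given $d\in\nabla_2$, choose $d'\in\nabla_1$ with $d\equiv d'$. Then $d'\to d\in F\cap\nabla_2\subseteq\nabla_1$, whence $d\in\nabla_1$.

Now let $\Delta'$ be the downward closure of $\Delta_1$ in $A$. If $a\wedge b\le c\in\Delta_1$, then
$$u_ja\wedge e_jb\le e_j(a\wedge b)\le e_jc=u_j1\wedge e_jc\in\Delta_1,$$
because $u_j$ covers $e_j$. Thus $B'=\mathrm{Tw}(A,\nabla,\Delta')$ is a subalgebra of $B$. As $A_1=A_2$ and $\nabla_1=\nabla_2$, we get $B'\cap B_2=B_1$. Since $B'$ has base $A$, an automorphism fixing it pointwise is the identity by Proposition 1(2).

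For the second claim, let $W=\{w,w',v\}$, with $w$ and $w'$ incomparable and below $v$. Let $r$ exchange $w$ and $w'$. Take the identity as $R^+_\Box=R^+_\lozenge$ and the graph of $r$ as $R^-_\Box=R^-_\lozenge$. The base is $A=\{0,m,a,a',1\}$, where $m=\{v\}$, $a=\{w,v\}$ and $a'=\{w',v\}$. Its operations are $u_1=e_2=\mathrm{id}$ and $e_1=u_2=r$.

With $C=\{0,m,1\}$, put
$$B=A^{\rm tw},\quad B_2=C^{\rm tw},\quad B_1=\mathrm{Tw}(C,C,\{0,m\}),\quad B_0=\mathrm{Tw}(C,C,\{0\}).$$
Let $\theta$ identify $m$ with $1$ in each coordinate. Then $B_1=B_2\setminus\{(1,1)\}$ meets every class. The algebra $B_0$ consists of the pairs with a coordinate $0$, so it is a union of classes.

Suppose that $B'=\mathrm{Tw}(A',\nabla',\Delta')\le B$ and $B'\cap B_2=B_1$. If $A'\ne C$, then $A'$ contains both $a$ and $a'$, being closed under $r$. From $a\wedge a'=m\in\Delta'$ we obtain $u_1a\wedge e_1a'=a\in\Delta'$, and symmetrically $a'\in\Delta'$. Then $1\in\Delta'$ and $(1,1)\in B'$, which is impossible. So $A'=C$, and the non-trivial automorphism $r\times r$ fixes $B'$ pointwise. ∎

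Give *rank* 1 to $\mathsf{CN4K}^1$ and $\mathsf{CN4K}^\curlyvee$, rank 2 to $\mathsf{CN4K}^\pm$, and rank 3 to $\mathsf{CN4K}^{\Join}$ and $\mathsf{CN4K}$.

**Theorem 3 (Classification).** *Let $\mathsf L$ and $\mathsf M$ be among the five logics. Then $\mathsf L_\bot\preceq\mathsf M_\bot$ iff the rank of $\mathsf L$ is at most that of $\mathsf M$. This inequality is also necessary for $\mathsf L\preceq\mathsf M$.*

*Proof.* Necessity follows in both cases from Lemmas 6 and 7.

In an algebra validating $\sigma$, the term $o$ denotes the least element of the base. So the algebra contains $(0,1)$, and homomorphisms preserve this element. Adding $\bot$ therefore does not change the categories on the right in Theorem 2. We obtain $\mathsf{CN4K}_\bot\preceq\mathsf{CN4K}^{\Join}_\bot$ and $\mathsf{CN4K}^\curlyvee_\bot\preceq\mathsf{CN4K}^1_\bot$. The other cases follow by transitivity from $\mathsf{CN4K}^1_\bot\preceq\mathsf L_\bot\preceq\mathsf{CN4K}_\bot$. ∎

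It is shown in [2] that the join of $\mathsf{CN4K}^\pm$ and $\mathsf{CN4K}^\curlyvee$ is weaker than $\mathsf{CN4K}^1$. This join lies between the two logics of rank 1, so with $\bot$ it belongs to the lowest degree too. Our last result shows that falsum cannot be omitted from Theorem 3.

**Theorem 4.** *Without $\bot$, neither $\mathsf{CN4K}^\curlyvee$ nor its join with $\mathsf{CN4K}^\pm$ is simulated by $\mathsf{CN4K}^1$.*

## 6 Conclusion and perspectives

With falsum, the simulation degree of these five logics is determined by how their existential operators are covered. They may be covered by the universal operator of the same modality, only by that of the other modality, or not at all.

Without falsum, our results decide sixteen of the twenty comparisons between distinct logics. We do not know whether $\mathsf{CN4K}^\curlyvee\preceq\mathsf{CN4K}^\pm$, or whether $\mathsf{CN4K}^{\Join}$ simulates any of $\mathsf{CN4K}^\curlyvee$, $\mathsf{CN4K}^\pm$ and $\mathsf{CN4K}$.

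It would also be interesting to repeat the classification under the conditions $e_10=e_20=0$, which correspond to Wijesekera's axiom $\lozenge\bot\to\bot$. Row 3 of Definition 4 violates them, so a different construction would be needed.

## References

1. Dvorkin, L.V.: On interpretations of normal modal logics. arXiv:2606.31871 (2026)
2. Gao, H., Kozhemiachenko, D., Olivetti, N.: Paraconsistent constructive modal logic. arXiv preprint (August 2025)
3. Gasquet, O., Herzig, A.: From classical to normal modal logics. In: Proof Theory of Modal Logic, pp. 293–311. Kluwer (1996)
4. de Groot, J.: Intuitionistic monotone modal logic via translation. arXiv:2507.13746 (2025)
5. Jansana, R., Rivieccio, U.: Dualities for modal N4-lattices. Logic Journal of the IGPL 22(4), 608–637 (2014)
6. Johnstone, P.T.: A note on the semiabelian variety of Heyting semilattices. Fields Institute Communications 43, 317–318 (2004)
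7. Kracht, M., Wolter, F.: Normal monomodal logics can simulate all others. Journal of Symbolic Logic 64(1), 99–138 (1999)
8. Makinson, D.: Some embedding theorems for modal logic. Notre Dame Journal of Formal Logic 12, 252–254 (1971)
9. McKenzie, R.: An algebraic version of categorical equivalence for varieties and more general algebraic categories. In: Logic and Algebra, pp. 211–243. Dekker (1996)
10. Menchón, P., Rodriguez, R.O.: Twist-structures isomorphic to modal Nelson lattices. arXiv:2504.08109 (2025)
11. Odintsov, S.P.: Algebraic semantics for paraconsistent Nelson's logic. Journal of Logic and Computation 13(4), 453–468 (2003)
12. Odintsov, S.P.: On the representation of N4-lattices. Studia Logica 76, 385–405 (2004)
13. Odintsov, S.P.: Constructive Negations and Paraconsistency. Springer (2008)
14. Odintsov, S.P., Wansing, H.: Disentangling FDE-based paraconsistent modal logics. Studia Logica 105, 1221–1254 (2017)
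15. Pelletier, F.J., Urquhart, A.: Synonymous logics. Journal of Philosophical Logic 32, 259–285 (2003)
16. Sedlár, I., Vigiani, P.: Modal extensions of generalised Nelson logics. arXiv:2610.10008 (2026)
17. Thomason, S.K.: Reduction of tense logic to modal logic II. Theoria 41, 154–169 (1975)
18. Williamson, T.: Continuum many maximal consistent normal bimodal logics with inverses. Notre Dame Journal of Formal Logic 39(1), 128–134 (1998)
19. Zolin, E.: Embeddings of propositional monomodal logics. Logic Journal of the IGPL 8(6), 861–882 (2000)

## Appendix

### Proof of Proposition 1

With all modal operations and preservation conditions deleted, the four statements are Odintsov's results on $\mathsf{N4}$-lattices [11–13]; see also [5]. We supply the modal part.

(1) A closed pair clearly gives a subalgebra. Conversely, suppose that $B=\mathrm{Tw}(A,\nabla,\Delta)$ is closed under $\Box$ and ${\sim}\lozenge{\sim}$, and fix $z\in\Delta$. If $a\vee b\in\nabla$, then $(a,b')\in B$ for $b'=b\wedge(a\to z)\le b$. If $a\wedge b\in\Delta$, then $(a,b')\in B$ for $b'=a\to b\ge b$. In both cases $(u_ja,e_jb')\in B$, and the monotonicity of $e_j$ gives preservation.

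(2) Every element of $A$ occurs in $B$ both as a first and as a second coordinate. So $h\times h$ preserves $\Box$ and $\lozenge$ iff $h$ preserves the four operations.

(3) Suppose that the coordinatewise lift of an implicative lattice congruence $\equiv$ respects the modalities, and let $a\equiv b$. Then $(a,a\to z)$ and $(b,b\to z)$ are related elements of $B$. Applying $\Box$, ${\sim}\Box{\sim}$, ${\sim}\lozenge{\sim}$ and $\lozenge$ shows that $\equiv$ respects $u_1,e_1,u_2,e_2$. The converse is immediate.

(4) Validity of $\phi$ amounts to the equation $\phi=\phi\to\phi$. An equation $\phi=\chi$ amounts to the validity of $\phi\leftrightarrow\chi$ and ${\sim}\phi\leftrightarrow{\sim}\chi$.

The formula $\kappa(p,q)={\sim}(p\to{\sim}(q\to q))$ sends $(a,b)$ and $(c,d)$ to $(a,a\to(c\wedge d))$. Consider an $\mathsf{N4}$-lattice with arbitrary unary operations $\Box,\lozenge$, and let $\heartsuit$ range over the four connectives used in (3). Then $\heartsuit p\leftrightarrow\heartsuit\kappa(p,q)$ is valid iff the first coordinate of $\heartsuit(a,b)$ depends only on $a$. These four formulas therefore say that the modalities have the form in Definition 1. The conditions on the base are also expressed by formulas, so $\mathcal V(\mathsf L)$ is a variety.

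The formulas valid in a subvariety form an extension. Conversely, given an extension, identify $\phi$ and $\chi$ when it contains both $\phi\leftrightarrow\chi$ and ${\sim}\phi\leftrightarrow{\sim}\chi$. The modal rules make this a congruence and derive the four formulas above. The quotient is an $\mathsf L$-algebra validating exactly the extension. ∎

### Proof of Proposition 2

Term-equivalent varieties have equally many three-element algebras up to isomorphism, so we count these. A base $0<m<1$ gives at least the four elements $(1,0),(0,1),(m,0),(0,m)$. Hence the base is $A=\{0,1\}$, and $(\nabla,\Delta)$ is $(A,\{0\})$ or $(\{1\},A)$. The constant $\bot$ makes no difference.

The normal operations are $\mathrm{id}$ and $1$, and the monotone ones are $0$, $\mathrm{id}$ and $1$. The ideal $\{0\}$ is preserved exactly by $(\mathrm{id},0)$, $(\mathrm{id},\mathrm{id})$ and $(1,0)$. The filter $\{1\}$ is preserved by all pairs except $(\mathrm{id},0)$. Covering fails only for $(1,\mathrm{id})$. This gives the following numbers.

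| | $\mathsf{CN4K}$ | $\mathsf{CN4K}^\curlyvee$ | $\mathsf{CN4K}^\pm$ | $\mathsf{CN4K}^{\Join}$ | $\mathsf{CN4K}^1$ |
|---|---|---|---|---|---|
| $\Delta=\{0\}$ | 9 | 9 | 7 | 3 | 3 |
| $\nabla=\{1\}$ | 25 | 16 | 14 | 5 | 4 |

The totals 34, 25, 21, 8 and 7 are distinct. ∎

### Proof of Theorem 4

It suffices to treat the join $\mathsf J$, since it extends $\mathsf{CN4K}^\curlyvee$. We give $\mathsf J$-algebras of polynomial size whose images would have to be of exponential size.

Let $C_n$ be the chain $1=a_0>\dots>a_n$. On $C_n^2$, put
$$u_1(x,y)=u_2(x,y)=(x\wedge y,x\wedge y),\qquad e_1(x,y)=(1,x),\qquad e_2=\mathrm{id}.$$
Each $u_i$ covers each $e_j$. So the twist $B_n$ of this base is a $\mathsf J$-algebra with $(n+1)^4$ elements. The pair $\mathbf b$ whose two coordinates are the top of the base forms a one-element subalgebra.

The only proper subalgebra of $B_1$ is $\{\mathbf b\}$. Indeed, write $0=a_1$. The base of any other subalgebra contains $(0,0)$ by $u_1$, then $(1,0)$ by $e_1$, and hence all of $C_1^2$. Its ideal is closed under $e_1$, so it contains $e_1e_1(0,0)=(1,1)$. Its filter contains $u_2(1,0)\vee e_2(0,1)=(0,1)$, and symmetrically $(1,0)$. Thus the subalgebra is $B_1$.

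The filters generated by $(a_i,a_i)$ give congruences $\theta_0\subseteq\dots\subseteq\theta_n$ of $B_n$. For $i\geq 1$, the $\theta_i$-class of $\mathbf b$ is a subalgebra whose quotient by $\theta_{i-1}$ is isomorphic to $B_1$.

Suppose that $\Phi$ is an equivalence from $\mathcal V(\mathsf J)$ to a subvariety of $\mathcal V(\mathsf{CN4K}^1)$. Choose $K$ such that $\Phi K$ is free on one generator in that subvariety. An algebra is finitely generated iff it is not a directed union of proper subalgebras. Hence $K$ has a finite number $k$ of generators, and
$$|\Phi B_n|=|\mathrm{Hom}(K,B_n)|\le(n+1)^{4k}.\tag{5}$$

Write $X=\Phi B_n=\mathrm{Tw}(\mathrm{Up}(Y),\nabla,\Delta)$, where $Y$ is a finite poset. The algebra $X$ has a one-element subalgebra. Its element $x$ satisfies $x=x\to x={\sim}x$, so it is $(Y,Y)$. Consequently $\Delta=\mathrm{Up}(Y)$.

The congruences corresponding to the $\theta_i$ come from the filters generated by upsets $Y=Y_0\supseteq\dots\supseteq Y_n$. The class of $(Y,Y)$ under the $i$th one is
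$$N_i=\{(x,y)\in X\mid x,y\supseteq Y_i\}.$$
Put $Z_i=Y_{i-1}\setminus Y_i$. Intersecting both coordinates with $Z_i$ maps $N_i$ onto an algebra
$$S_i=\mathrm{Tw}(\mathrm{Up}(Z_i),\nabla_i,\mathrm{Up}(Z_i))\cong\Phi B_1 .$$
The only proper subalgebra of $S_i$ has one element. So $Z_i\neq\varnothing$, and no proper subalgebra of $S_i$ has base $\mathrm{Up}(Z_i)$.

In the base of $S_i$ we have $E\varnothing\ne\varnothing$. Otherwise, since $U$ covers $E$, the ideal $\{\varnothing\}$ would be preserved and would give such a subalgebra. Choose a maximal point $g$ of $Z_i$ in $E\varnothing$. The filter $\{d\in\nabla_i\mid g\in d\}$ is Boolean because $g$ is maximal. It is preserved because $g\in Eb$ for all $b$. It must therefore equal $\nabla_i$.

We claim that $g$ is maximal in $Y$. If not, the upset $d=\{y\in Y\mid y\not\le g\}$ contains all maximal points, so $d=d\vee\neg d\in\nabla$. It also contains $Y_i$, as $Y_i$ is an upset omitting $g$. Hence $(d,d)\in N_i$ and $d\cap Z_i\in\nabla_i$, although $g\notin d$. This is a contradiction.

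Each of the $n$ disjoint sets $Z_i$ thus contains a maximal point of $Y$. Therefore $|X|\ge|\mathrm{Up}(Y)|\ge2^n$, which contradicts (5) for large $n$. ∎
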